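# Regret Lower Bounds for Arbitrary Adaptive Control of Linear Quadratic Regulators: Lower Tails and Exceptional Sets

Claude

*Autonomous unpublished manuscript*

Abstract— **We prove logarithmic regret lower bounds for the linear quadratic regulator which require no assumption on the policy and hold along almost every trajectory. A policy can beat the Cramér-Rao level on exceptional systems or by chance, and we quantify both possibilities exactly. Outside a set of systems of zero $s$-dimensional Hausdorff measure, the regret constant is at least the sum of the $s$ smallest eigenvalues of the control sensitivity relative to the Fisher information. Under a moment condition, the probability of a smaller regret decays polynomially with an explicit exponent. For every smooth parametrization, the constants and the exponents are sharp on an open dense set of systems.**

## I. Introduction

This paper asks how small the regret of an adaptive controller for the linear quadratic regulator (LQR) can be when nothing is assumed about the controller. No positive lower bound holds for all policies on all systems, because a fixed gain is optimal for some systems. A policy may also guess well by chance. The question is therefore on how many systems, and with what probability, a given level of regret can be beaten. Section II makes this precise as Problem 1.

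Our starting point is the bound of Ziemann and Sandberg [1, Theorem 4.5]. It gives expected regret of order at least $\ln T$ for policies that are linear, asymptotically unbiased, consistently convergent and sample stable. They asked whether unbiasedness can be removed and when a logarithmic bound is attainable. Later lower bounds for the general LQR admit all policies, but concern the worst expected regret over a set of systems. They leave open whether a policy can do much better on most of those systems, or in most runs.

We remove all four assumptions and keep the bound specific to the system. Let the unknown parameter be $\theta\in\mathbb R^d$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of the control sensitivity relative to the Fisher information per sample. For $0<s\le d$ and $\gamma\ge0$ put

$$\Lambda_s^\gamma(\theta)=\sum_{i=1}^d\sigma_i\,\frac{\lambda_i(\theta)}{1+\gamma\lambda_i(\theta)},\qquad \sigma_i=\min\{1,(s-i+1)_+\}.\tag{1}$$

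Write $R_T$ for the expected regret and $L_T$ for its pathwise version. Theorem 4.1 shows that for every policy, and every $\theta$ outside a set of zero $s$-dimensional Hausdorff measure,

$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\Lambda_s^0(\theta),\qquad \liminf_{T\to\infty}\frac{L_T}{\ln T}\ge\Lambda_s^0(\theta)\quad\text{almost surely}.$$

As in [1], the noise needs only finite variance and finite Fisher information. If the noise and its score have all moments, we also obtain

$$\mathbf P_\theta(L_T\le c\ln T)\le T^{-\mathcal E_s(c,\theta)+o(1)},\qquad \mathcal E_s(c,\theta)=\sup_{\gamma>0}\frac\gamma2\big(\Lambda_s^\gamma(\theta)-c\big).\tag{2}$$

Theorem 4.5 and Corollary 4.7 show that these constants and exponents are sharp for every $s$.

### A. Related Work

Exact logarithmic laws in minimum variance problems go back to Lai [2] and Guo [3]. With both system matrices unknown, the minimax regret is of order $\sqrt T$ [4], see also [5]. Polylogarithmic and logarithmic upper bounds are available when one matrix is known, under a rank condition if that matrix is $A$ [6], [7].

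The closest recent result is due to Liu [8]. For affine parametrizations, it shows that a condition called controller identifiability separates local minimax regret of order $\ln T$ from that of order $\sqrt T$. Extensions treat partial observations [9] and singular input penalties [10]. These works determine orders of expected regret. A sharp local minimax constant for a problem with uninformative planned actions appears in [11]. We know of no earlier determination of the lower tail of the logarithmic regret, or of its constant as a function of dimension.

Several of our ideas have precedents. Superefficiency is due to Hodges, and its confinement to null sets to Le Cam, see [12]. Our counting argument descends from Rissanen [13] and from Barron and Hengartner [14]. Fractal dimension was related to coding in [15] and to estimation error in [16]. Hölder-type proofs of strong converses are classical [17]. We recover a gain from a policy by regression, as in [4]. A trace of sensitivity against inverse information governs offline learning in [18]. The policy in Section IV-B combines efficient recursive estimation [19], Hodges' rounding and a risk-sensitive gain in the spirit of [20]. The main new step is the factorization in Lemma 3.4, which treats unequal eigenvalues without loss.

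## II. Problem Formulation

Consider the system

$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_{t+1},\qquad x_0=w_0,\tag{3}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The parameter lies in an open set $\Theta\subset\mathbb R^d$, and $\theta\mapsto(A,B)$ is a known $C^1$ map. The stage cost is $x^\top Qx+u^\top Ru$, with known $Q\succ0$ and $R\succeq0$. We assume throughout $\Theta$ that $(A,B)$ is stabilizable and $R+B^\top B\succ0$.

The $w_t$ are i.i.d. with mean zero, covariance $\Sigma$ and density $f$. We assume finite Fisher information, meaning that $\sqrt f$ lies in the Sobolev space $W^{1,2}$. The score $\varsigma=-2\nabla\sqrt f/\sqrt f$ has mean zero and covariance $J$. Here $J\succ0$, since a nonzero $L^2$ function cannot be constant along a direction. For the tail bounds only, we use the following condition.

**(M)** For all $p\ge2$, $\mathbf E|w_0|^p<\infty$ and $f^{1/p}\in W^{1,p}$.

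The second part says that the score has all moments. Gaussian noise satisfies (M).

A *policy* is any sequence of measurable maps $u_t=\pi_t(\omega,x_0,\dots,x_t)$. The random seed $\omega$ is independent of the noise, and neither its law nor the maps depend on $\theta$.

### A. Background and Notation

The Riccati equation has a unique stabilizing solution $P\succeq Q$, see [10, Proposition 7] for singular $R$. It is $C^1$ in $\theta$ by the implicit function theorem. Put

$$N=R+B^\top PB,\qquad K=-N^{-1}B^\top PA,\qquad F=A+BK,$$

and let $X=FXF^\top+\Sigma$ be the stationary covariance of the optimal closed loop. For $v\in\mathbb R^d$ let $D_v=\partial_vA+(\partial_vB)K$. The *information per sample* $\bar I$ and the *control sensitivity* $H$ are the symmetric matrices with

$$v^\top\bar Iv=\operatorname{tr}(JD_vXD_v^\top),\qquad v^\top Hv=\operatorname{tr}\big(N(\partial_vK)X(\partial_vK)^\top\big).$$

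Two positive semidefinite forms are diagonal in a common basis, say $H=\operatorname{diag}(\alpha_i)$ and $\bar I=\operatorname{diag}(\iota_i)$. We let $\lambda_1\le\dots\le\lambda_d$ be the ratios $\alpha_i/\iota_i\in[0,\infty]$, with $0/0=0$.

By the Courant-Fischer formula, $\lambda_i$ is the increasing limit, as $\kappa\downarrow0$, of the $i$-th smallest eigenvalue $\lambda_i^\kappa$ of $(\bar I+\kappa\,\mathrm{Id})^{-1}H$. It is thus independent of the basis and lower semicontinuous in $\theta$. In (1), terms with $\sigma_i=0$ are omitted, and the fraction equals $1/\gamma$ when $\lambda_i=\infty$. In particular,

$$\Lambda_d^0=\operatorname{tr}(H\bar I^\dagger)\ \text{ if }\ker\bar I\subset\ker H,\qquad \Lambda_d^0=\infty\ \text{ otherwise}.$$

We write $|v|_M^2=v^\top Mv$, and $\mathcal H^s$ for $s$-dimensional Hausdorff measure [21]. The $\mathcal H^d$-null sets are the Lebesgue null sets.

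Given $\eta\in(0,1)$, we divide time into blocks $\mathcal B_j=[t_j,t_{j+1})$ of length $\Delta_j$, where $t_0=0$, $t_1=1$ and $t_{j+1}=\lceil(1+\eta)t_j\rceil$ for $j\ge1$. Then $\Delta_j/t_j\to\eta$, and $\ln t_j-j\ln(1+\eta)$ is bounded for $j\geq1$.

### B. Regret and Learning

Let $\tilde x_t$ and $\tilde u_t=K\tilde x_t$ be the optimal trajectory driven by the same noise. The expected regret of [1] is

$$R_T=\sum_{t<T}\mathbf E\big(|x_{t+1}|_Q^2+|u_t|_R^2-|\tilde x_{t+1}|_Q^2-|\tilde u_t|_R^2\big).$$

*Definition 2.1:* The pathwise regret and, for $\gamma>0$, the exponential regret are

$$L_T=\sum_{t<T}|u_t-Kx_t|_N^2,\qquad R_T^\gamma=-\frac2\gamma\ln\mathbf E e^{-\gamma L_T/2}.$$

We set $R_T^0=\mathbf EL_T$.

The quantity $R_T^\gamma$ is nondecreasing in $T$ and nonincreasing in $\gamma$. A lower bound on it limits the lower tail of $L_T$. On the logarithmic scale, $R_T^0$ and $R_T$ are interchangeable.

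*Lemma 2.2 (Regret Comparison):* For every policy and every $\theta$,

$$(1-o(1))\,\mathbf EL_{\lfloor T/2\rfloor}-O(1)\le R_T\le\mathbf EL_T+O(1).$$

*Proof:* We may assume that $R_T$ or $\mathbf EL_T$ is finite. All states and inputs involved are then square integrable. Put $V_t=\mathbf E|x_t|_P^2$ and $g_t=\mathbf E|u_t-Kx_t|_N^2$. The Riccati equation gives

$$V_{t+1}=V_t-\mathbf E\big(|x_t|_Q^2+|u_t|_R^2\big)+g_t+\operatorname{tr}P\Sigma .$$

Summing, and subtracting the same identity for $\tilde x$, yields $R_T=\mathbf EL_T-\mathbf E|x_T|_{P-Q}^2+O(1)$. This proves the upper bound. If $Q\succeq cP$ with $c\in(0,1)$, the identity also gives $V_T\le O(1)+\sum_{t<T}(1-c)^{T-1-t}g_t$. The lower bound follows. ■

*Definition 2.3:* A parameter is *regular* if $H+\bar I$ has constant rank near it.

Rank is bounded and lower semicontinuous, so the regular parameters form an open dense set. Regularity is needed only for attainability.

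*Problem 1:* Find the best lower bounds on the growth of $R_T$, $L_T$ and $R_T^\gamma$ that every policy obeys at $\mathcal H^s$-almost every $\theta$.

*Example 2.4:* Let $n=m=1$, $A=\theta$, $B=Q=1$ and $R=0$, with standard Gaussian noise. Then $L_T=\sum_{t<T}(u_t+\theta x_t)^2$ and $H=\bar I=1$, so

$$\Lambda_s^\gamma=\frac{s}{1+\gamma},\qquad \mathcal E_s(c,\theta)=\tfrac12\big(\sqrt s-\sqrt c\big)_+^2 .$$

The bound of [1] is $\ln T$. Our results say that regret $c\ln T$, with $0<c<1$, is possible on a set of dimension at most $c$. At almost every $\theta$ it has probability at most $T^{-(1-\sqrt c)^2/2+o(1)}$.

## III. Regret Analysis by Estimation and Factorization

The mechanism is visible in Example 2.4. Let $\varphi$ be the standard normal density, $\delta=u_t+\theta x_t$ and $\mu=\gamma/(1+\gamma)$. Then

$$\varphi(x_{t+1}-\delta)\,e^{-\gamma\delta^2/2}=\varphi(x_{t+1})^\mu\,\varphi\big(x_{t+1}-(1+\gamma)\delta\big)^{1-\mu}.$$

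The likelihood discounted by regret is thus a geometric mean of two densities. The first does not involve $\theta$, so it cannot resemble the true law for many values of $\theta$ at once. In general we use $d+1$ factors, the $k$-th of which essentially involves only $k-1$ coordinates of $\theta$.

### A. Estimation

Fix a policy, $\theta_0\in\Theta$ and $\kappa,\gamma>0$. In this section $\lambda_i$ stands for $\lambda_i^\kappa(\theta_0)$, which is finite.

**Coordinates.** Change coordinates affinely so that $\theta_0=0$, the form $\bar I+\kappa\,\mathrm{Id}$ at $\theta_0$ becomes the identity, and $H(0)=\operatorname{diag}(\lambda_i)$. In the new coordinates $J_0:=\mathrm{Id}-\bar I(0)\succ0$.

The matrices $\partial_iK(0)$ are orthogonal, with squared norms $\lambda_i$, for the inner product $\langle K_1,K_2\rangle_0=\operatorname{tr}(N(0)K_1X(0)K_2^\top)$. When $\lambda_i>0$, put

$$\ell_i(K_1)=\langle K_1-K(0),\partial_iK(0)\rangle_0/\lambda_i .$$

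The function $\ell_i(K(\theta))$ has the same value and gradient at $0$ as $\theta_i$. By the inverse function theorem we may adopt it as the $i$-th coordinate near $0$. This preserves $H(0)$, $\bar I(0)$ and the $\mathcal H^s$-null sets. Bessel's inequality now reads

$$\sum_{i:\lambda_i>0}\lambda_i\big(\ell_i(K_1)-\theta_i\big)^2\le\|K_1-K(\theta)\|_0^2 .\tag{4}$$

**Constants.** Let $\eta$ be small. Choose a ball $U$ about $0$ such that, on the ball of twice its radius, $K,N,X$ and the derivatives of $A,B$ are within $\eta$ of their values at $0$. A number $\eta'\le\eta^2$ is chosen in Lemma 3.4. We take $\theta\in U$ and horizons $T=t_l$ with $l$ large. In Lemmas 3.2 and 3.4, constants in $O(\cdot)$ depend only on the problem data and on $\theta_0,\kappa,\gamma$.

**Auxiliary observations.** We adjoin to the data the variables $y_t=\theta+\xi_t$. The $\xi_t$ are i.i.d. $\mathcal N(0,J_0^{-1})$ and independent of everything else. The policy does not see them. They raise the information per sample at $0$ to the identity, and the mean $\bar y_T$ of $y_1,\dots,y_T$ locates $\theta$.

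*Lemma 3.1 (Typical Noise):* Let $\Omega_T$ be the event that $|\bar y_T-\theta|\le T^{-1/2}\ln T$ and

$$\Big\|\frac1t\sum_{i<t}\tilde x_i\tilde x_i^\top-X\Big\|\le\eta'\quad\text{for all }t\ge T^\eta .$$

Almost surely, $\Omega_T$ holds for all large $T$. Under (M), $\mathbf P_\theta(\Omega_T^c)$ decays faster than every power of $T$.

*Proof:* Gaussian tails handle $\bar y_T$. The first claim follows from the ergodic theorem, because $\tilde x$ differs from a stationary ergodic process by an exponentially decaying term.

For the second, let $S_t=\sum_{i<t}(\tilde x_i\tilde x_i^\top-X)$. Up to the boundary term $\tilde x_0\tilde x_0^\top-\tilde x_t\tilde x_t^\top$, the matrix $S_t-FS_tF^\top$ is a martingale with increments bounded in every $L^q$. Burkholder's inequality and stability of $F$ give $\|S_t\|_{L^q}\le C_q\sqrt t$. Apply Markov's inequality and sum over $t\ge T^\eta$. ■

We work on the event

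$$\mathcal G_T=\Omega_T\cap\{L_T\le(d/\gamma)\ln T\}.$$

Let $j_0$ be the first index with $t_{j_0-1}\ge T^\eta$. In this section, sums over $j$ run over $j_0\le j<l$. Let $\hat K_j$ be the least squares coefficient of $u_t$ on $x_t$ over $\mathcal B_{j-1}$, of minimal norm if it is not unique. Let $\theta^\circ$ be a nearest point to $\theta$ in $T^{-1/2}\mathbb Z^d$. Define $e_j\in\mathbb R^d$ by

$$e_{j,i}=\ell_i(\hat K_j)-\theta_i^\circ\ \text{ if }\lambda_i>0,\qquad e_{j,i}=0\ \text{ otherwise}.$$

Finally, write $z_t=(x_t,u_t)$, and let $W(\theta)$ be the stationary covariance of $\tilde z_t=(\tilde x_t,\tilde u_t)$.

*Lemma 3.2 (Regret Dominates Estimation Error):* For large $T$, the following hold on $\mathcal G_T$.

(a) $\Delta_j^{-1}\sum_{t\in\mathcal B_j}z_tz_t^\top=W(0)+O(\eta)$ for $j_0-1\le j<l$. Moreover, $|z_t|^2=O(\eta't)$ for $T^\eta\le t<T$, and $\sum_{t<t_{j_0}}|z_t|^2=O(T^\eta)$.

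(b) $\sum_j\Delta_j\sum_i\lambda_ie_{j,i}^2\le L_T+O(\eta)\ln T$. Consequently $\sum_j\Delta_j|e_j|^2=O(\ln T)$.

*Proof:* The difference $x_t-\tilde x_t$ is the response of the stable system $F$ to the input $B(u_t-Kx_t)$. Hence $\sum_{t<T}|z_t-\tilde z_t|^2=O(L_T)=O(\ln T)$. By Cauchy-Schwarz,

$$\frac1t\sum_{i<t}z_iz_i^\top=W(\theta)+O(\eta')\qquad\text{for }T^\eta\le t\le T.$$

Taking differences gives (a). Since least squares is an orthogonal projection,

$$\sum_{t\in\mathcal B_{j-1}}|(\hat K_j-K)x_t|_N^2\le\sum_{t\in\mathcal B_{j-1}}|u_t-Kx_t|_N^2 .$$

By (a), the left side is $(1+O(\eta))\Delta_j\|\hat K_j-K\|_0^2$. Sum over $j$ and use (4). Replacing $\theta$ by $\theta^\circ$ changes the result by $O(\sqrt{\ln T})$, because $T|\theta-\theta^\circ|^2\le d$. ■

### B. Factorization

Translates of $f$ need not be mutually absolutely continuous. We therefore smooth the density before forming likelihood ratios.

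*Lemma 3.3 (Smoothing):* Let $w$ have a density $h$ on $\mathbb R^D$ with finite Fisher information $J_h$, and suppose $h^{1/p}\in W^{1,p}$ for some $p\ge2$. Let $\beta_1,\dots,\beta_d\ge0$ have sum $\beta<p/(2D)$. There are densities $h_\rho$, $\rho>0$, such that

$$\Gamma(\rho,\delta):=\ln\mathbf E\prod_{k=1}^d\Big(\frac{h(w)}{h_\rho(w-\delta_k)}\Big)^{\beta_k}$$

is finite whenever all $|\delta_k|\le\rho$. Uniformly over such $\delta_k$, as $\rho\to0$,

$$\Gamma(\rho,\delta)=\frac12\sum_k\beta_k|\delta_k|_{J_h}^2+\frac12\Big|\sum_k\beta_k\delta_k\Big|_{J_h}^2+o(\rho^2).\tag{5}$$

*Proof:* Write $u^{(r)}$ for the moving average of a function $u$ over balls of radius $r$. If $u\in W^{1,q}$, then $\|u(\cdot+\delta)-u-\delta^\top\nabla u\|_q=o(|\delta|)$. The linear term averages to zero over a ball. Thus $\|u^{(r)}-u\|_q$ is $o(r)$ as $r\to0$, and it is at most $r\|\nabla u\|_q$ for all $r$.

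Let $g=\sqrt h$ and define $\sqrt{h_\rho}=g^{(2\rho)}/\|g^{(2\rho)}\|_2$. Then $\sqrt{h_\rho}\ge g^{(2\rho)}$, and

$$\big\|\sqrt{h_\rho}(\cdot-\delta_k)-g+\delta_k^\top\nabla g\big\|_2=o(\rho).$$

Put $Y_k=\sqrt{h_\rho(w-\delta_k)/h(w)}-1$. If $\varsigma_h$ is the score of $h$, it follows that $Y_k=\frac12\delta_k^\top\varsigma_h+o(\rho)$ in mean square. Also

$$\mathbf EY_k=-\tfrac12\big\|\sqrt{h_\rho}(\cdot-\delta_k)-g\big\|_2^2=-\tfrac18|\delta_k|_{J_h}^2+o(\rho^2).$$

The product in the lemma is $\prod_k(1+Y_k)^{-2\beta_k}$. Its second order Taylor polynomial is

$$1-2\sum_k\beta_kY_k+\sum_k\beta_kY_k^2+2\Big(\sum_k\beta_kY_k\Big)^2,$$

whose mean is one plus the right side of (5).

It remains to bound the remainder. Let $V=\min_k(1+Y_k)$ and $c_i=2^{-p/2-(i+1)D}$. The remainder is at most

$$C|Y|^2\min(|Y|,1)+V^{-2\beta}\mathbf 1\{V<c_0\}$$

in absolute value. The first term has mean $o(\rho^2)$, by the mean square expansion and dominated convergence.

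For the second term let $u=h^{1/p}$ and $r=2^{-i}\rho$. Inclusion of balls and Jensen's inequality give

$$g^{(2\rho)}(w-\delta_k)\ge2^{-(i+1)D}\,u^{(r)}(w)^{p/2}.$$

Therefore

$$\mathbf P(V<c_i)\le\mathbf P\big(u^{(r)}(w)<u(w)/2\big)\le2^p\|u^{(r)}-u\|_p^p\le 2^{-ip}o(\rho^p),$$

uniformly in $i\ge0$. Since $2\beta D<p$, the sum $\sum_ic_{i+1}^{-2\beta}\mathbf P(V<c_i)$ is $o(\rho^2)$. This proves (5). Using $r\|\nabla u\|_p$ in the same estimate shows, for every $\rho$, that $V>0$ almost surely and that $\Gamma$ is finite. ■

Set $\mu_i=\gamma\lambda_i/(1+\gamma\lambda_i)$ for $1\le i\le d$, with $\mu_0=0$ and $\mu_{d+1}=1$. The weights $a_k=\mu_k-\mu_{k-1}$, $1\le k\le d+1$, are nonnegative and sum to one.

*Lemma 3.4 (Regret Factorization):* Suppose $f^{1/p}\in W^{1,p}$ for some $p\ge2$ with $p>2(n+d)\gamma\lambda_d$. For small enough $\eta'$ and large $T=t_l$, there are sets $\mathcal M_1,\dots,\mathcal M_d$ of probability laws for the data, not depending on $\theta$, with

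$$|\mathcal M_k|\le T^{(k-1)/2+(d+2)\eta}$$

and the following property. For each $\theta\in U$ there are $Z_1,\dots,Z_{d+1}\ge0$ with $\mathbf E_\theta Z_k\le1$ such that

$$e^{-\gamma L_T/2}\le T^{O(\eta)}\prod_{k=1}^{d+1}Z_k^{a_k}\quad\text{on }\mathcal G_T,\tag{6}$$

and, whenever $k\le d$ and $a_k>0$,

$$\mathbf E_\theta[Z_k\mathbf 1_{\mathcal G_T}]\le\sum_{\mathbf M\in\mathcal M_k}\mathbf M\big(|\bar y_T-\theta^\circ|\le2T^{-1/2}\ln T\big).\tag{7}$$

*Proof:* *Step 1: the factors.* Let $b\ge1$. Write $e_j=bt_j^{-1/2}\nu_j+\bar e_j$, where $\nu_j\in\mathbb Z^d$ is obtained by rounding each coordinate to a nearest integer. Then

$$|\bar e_{j,i}|\le\min\big(|e_{j,i}|,\,bt_j^{-1/2}\big),\qquad|\nu_j|\le2t_j^{1/2}|e_j|/b .$$

For $1\le k\le d+1$ define $v_j^k\in\mathbb R^d$ by

$$v_{j,i}^k=\bar e_{j,i}\ \text{ for }i\ge k,\qquad v_{j,i}^k=-\gamma\lambda_i\bar e_{j,i}\ \text{ for }i<k .$$

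We have $\sum_{k\le i}a_k=\mu_i=(1-\mu_i)\gamma\lambda_i$ and $\mu_i+(1-\mu_i)\gamma^2\lambda_i^2=\gamma\lambda_i$. Hence

$$\sum_{k=1}^{d+1}a_kv_j^k=0,\qquad\sum_{k=1}^{d+1}a_k|v_j^k|^2=\gamma\sum_i\lambda_i\bar e_{j,i}^2 .\tag{8}$$

Put $m_t(\vartheta)=(A(\vartheta)x_t+B(\vartheta)u_t,\ \vartheta)$, extending $A$ and $B$ by zero outside the coordinate chart. The observation $o_{t+1}=(x_{t+1},y_{t+1})$ equals $m_t(\theta)$ plus a noise on $\mathbb R^{n+d}$. This noise has a density $h$ with information $J_h=\operatorname{diag}(J,J_0)$. Lemma 3.3 applies to it with $\beta_k=a_k/a_{d+1}$, $k\le d$, since these numbers sum to $\gamma\lambda_d$.

For $t\in\mathcal B_j$ with $j\ge j_0$, set

$$\vartheta_t^k=\theta^\circ+v_j^k,\qquad\rho_t=Cb(1+|z_t|)t_j^{-1/2}.$$

For $t<t_{j_0}$, let $\vartheta_t^k$ be a nearest point $\theta^\bullet$ to $\theta$ in $T^{-\eta}\mathbb Z^d$, and set $\rho_t=C(1+|z_t|)T^{-\eta}$. With a suitable $C$, independent of $\theta$, the shifts $\delta_{k,t}=m_t(\vartheta_t^k)-m_t(\theta)$ always satisfy $|\delta_{k,t}|\le\rho_t$. For fixed $\theta$, they are functions of the data up to time $t$. Define

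$$Z_k=\prod_{t<T}\frac{h_{\rho_t}(o_{t+1}-m_t(\vartheta_t^k))}{h(o_{t+1}-m_t(\theta))}\quad(k\le d),\qquad Z_{d+1}=e^{-\Gamma_T}\prod_{k\le d}Z_k^{-\beta_k},$$

where $\Gamma_T=\sum_{t<T}\Gamma(\rho_t,\delta_{\cdot,t})$. Successive conditioning gives $\mathbf E_\theta Z_k\le1$ for all $k$. By construction,

$$\prod_{k=1}^{d+1}Z_k^{a_k}=e^{-a_{d+1}\Gamma_T}.\tag{9}$$

*Step 2: proof of (7).* On $\mathcal G_T$, Lemma 3.2(b) and $t_j\le\Delta_j/\eta$ give $\sum_j|\nu_j|^2\le C_0\ln T/(\eta b^2)$, with $C_0$ independent of $\theta$ and $b$. The number of integer sequences obeying this bound is at most

$$\exp\Big(\frac{C_0\ln T}{\eta b}\Big)\Big(\sum_{\nu\in\mathbb Z}e^{-b\nu^2}\Big)^{dl}.$$

As $l=O(\ln T/\eta)$, we may fix $b$ so large that this is at most $T^\eta$.

Suppose $a_k>0$. Then $\lambda_i>0$ for all $i\ge k$, and for such $i$ the $i$-th coordinate of $\theta^\circ+v_j^k$ equals $\ell_i(\hat K_j)-bt_j^{-1/2}\nu_{j,i}$. The numerator of $Z_k$ therefore depends on $\theta$ only through

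$$(\theta_1^\circ,\dots,\theta_{k-1}^\circ),\qquad\theta^\bullet,\qquad(\nu_j)_j .$$

Freeze these three objects at any of their possible values, with $(\nu_j)$ obeying the bound above. The numerator becomes a product of conditional probability densities. Together with the law of $(\omega,x_0)$, it defines a probability law for the data.

Let $\mathcal M_k$ be the set of these laws, and leave it empty if $a_k=0$. It has $O(T^{(k-1)/2+d\eta+\eta})$ elements. On $\mathcal G_T$ the numerator of $Z_k$ is at most the sum of their densities, and $|\bar y_T-\theta^\circ|\le2T^{-1/2}\ln T$. Integration gives (7).

*Step 3: proof of (6).* Work on $\mathcal G_T$. By Lemma 3.2(a), the times $t<t_{j_0}$ have $\sum\rho_t^2=O(T^{-\eta})$, so they contribute $o(1)$ to $\Gamma_T$. The remaining times have $\rho_t=O(b\sqrt{\eta'})$ and $\sum\rho_t^2=O(b^2\ln T)$. Fix $\eta'$ so small that their remainders in (5) total at most $\eta\ln T$.

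Put $\zeta_j^k=v_j^k+\theta^\circ-\theta$. Linearizing $(A,B)$, and using Lemma 3.2(a) with $\bar I(0)+J_0=\mathrm{Id}$, gives

$$\sum_{t\in\mathcal B_j}\delta_{k,t}^\top J_h\delta_{k',t}=\Delta_j\Big((\zeta_j^k)^\top\zeta_j^{k'}+O(\eta)|\zeta_j^k||\zeta_j^{k'}|\Big).$$

By Lemma 3.2(b), these errors total $O(\eta)\ln T$. Replacing $\zeta_j^k$ by $v_j^k$ costs a further $O(\sqrt{\ln T})$. Thus

$$a_{d+1}\Gamma_T\le\frac12\sum_j\Delta_j\Big(\sum_{k\le d}a_k|v_j^k|^2+\frac1{a_{d+1}}\Big|\sum_{k\le d}a_kv_j^k\Big|^2\Big)+O(\eta)\ln T .$$

By (8), the bracket equals $\gamma\sum_i\lambda_i\bar e_{j,i}^2$. Lemma 3.2(b) now gives $a_{d+1}\Gamma_T\le\gamma L_T/2+O(\eta)\ln T$, and (6) follows from (9). ■

## IV. Fundamental Limitations

### A. The Lower Bound

The right side of (7) can be large at only a few grid points. Counting them gives the main result.

*Theorem 4.1:* Fix any policy and any $s\in(0,d]$. For $\mathcal H^s$-almost every $\theta\in\Theta$ the following hold.

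(i) We have

$$\liminf_{T\to\infty}\frac{L_T}{\ln T}\ge\Lambda_s^0(\theta)\quad\mathbf P_\theta\text{-almost surely},\qquad\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\Lambda_s^0(\theta).$$

(ii) Under (M), for all $\gamma>0$,

$$\liminf_{T\to\infty}\frac{R_T^\gamma}{\ln T}\ge\Lambda_s^\gamma(\theta).$$

*Proof:* We first work in the setting of Lemma 3.4. For $g\in T^{-1/2}\mathbb Z^d$, let $M_k(g)$ be the right side of (7) with $g$ in place of $\theta^\circ$. Only $O(\ln^dT)$ grid points lie within $2T^{-1/2}\ln T$ of $\bar y_T$. For large $T$, therefore,

$$\sum_gM_k(g)\le T^{(k-1)/2+(d+3)\eta}.$$

Call $g$ *heavy* if $M_k(g)>T^{(k-1-s)/2+(d+4)\eta}$ for some $k$. There are at most $dT^{s/2-\eta}$ heavy points. The parameters rounded to any one of them lie in a cube of side $T^{-1/2}$. Since $\sum_{l\geq1}t_l^{-\eta}<\infty$, the set of $\theta\in U$ for which $\theta^\circ$ is heavy at infinitely many horizons $t_l$ is $\mathcal H^s$-null.

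For any other $\theta\in U$, all large $l$ and all $k$ with $a_k>0$, (7) and $\mathbf E_\theta Z_k\le1$ give

$$\mathbf E_\theta[Z_k\mathbf 1_{\mathcal G_T}]\le T^{-(s-k+1)_+/2+(d+4)\eta}.$$

Summation by parts shows that $\sum_ka_k(s-k+1)_+=\sum_i\sigma_i\mu_i$, which is at most $d$. Apply Hölder's inequality to (6), and note that $e^{-\gamma L_T/2}\le T^{-d/2}$ on $\Omega_T\setminus\mathcal G_T$. We obtain

$$\mathbf E_\theta\big[e^{-\gamma L_T/2}\mathbf 1_{\Omega_T}\big]\le T^{-\gamma\Lambda/2+O(\eta)},\qquad\Lambda=\sum_i\sigma_i\frac{\lambda_i^\kappa(\theta_0)}{1+\gamma\lambda_i^\kappa(\theta_0)}.\tag{10}$$

To prove (i), take a rational $c$ and a point $\theta_0$ with $\Lambda_s^0(\theta_0)>c$. Choose $\kappa$, and then $\gamma$, so small that $\Lambda>c$ and $(n+d)\gamma\lambda_d^\kappa(\theta_0)<1$. Lemma 3.4 applies with $p=2$. For small $\eta$, (10) and Markov's inequality make $\mathbf P_\theta(L_T\le c\ln T,\ \Omega_T)$ summable along $T=t_l$.

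By Borel-Cantelli, Lemma 3.1 and monotonicity of $L_T$, we get $\liminf L_T/\ln T\ge c$ almost surely, for $\mathcal H^s$-almost every $\theta$ near $\theta_0$. Countably many such neighborhoods cover $\{\Lambda_s^0>c\}$. A union of null sets over rational $c$ proves the almost sure claim. Fatou's lemma and Lemma 2.2 give the claim for $R_T$.

Under (M), Lemma 3.4 applies for all $\kappa$ and $\gamma$, and Lemma 3.1 lets us drop the indicator in (10). The same covering argument proves (ii) for rational $\gamma$. Monotonicity of $R_T^\gamma$ and continuity of $\Lambda_s^\gamma$ in $\gamma$ extend it to all $\gamma>0$. ■

*Example 4.2:* Let $B=Q=\mathrm{Id}$, $R=0$ and $\theta=A$. Then $K=-A$ and $X=\Sigma$. In a matrix direction $V$, the forms $H$ and $\bar I$ equal $\operatorname{tr}(V\Sigma V^\top)$ and $\operatorname{tr}(JV\Sigma V^\top)$. The $\lambda_i$ are the eigenvalues of $J^{-1}$, each repeated $n$ times, so $\Lambda_d^0=n\operatorname{tr}J^{-1}$. For Gaussian noise this is the constant $n\operatorname{tr}\Sigma$ of [1, Example 4.3] and [2]. It now binds every policy, almost surely, at almost every $A$.

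*Example 4.3:* Let $\theta$ consist of all entries of $(A,B)$, with $R\succ0$ and $A$ invertible. Suppose $D_v=0$ and $\partial_vK=0$, so that $\partial_vF=0$. Differentiating

$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0$$

gives $\partial_vP=0$ and then $(\partial_vB)^\top PF=0$. Since $F=(\mathrm{Id}+BR^{-1}B^\top P)^{-1}A$ is invertible, $v=0$.

Now $\ker\bar I$ has dimension $nm$ and $H$ has rank at most $nm$. Hence $n^2$ eigenvalues are zero and $nm$ are infinite, and $\mathcal E_d(c,\theta)=nm/2$ for every $c\ge0$. This is the exponent with which a blindly guessed gain lands within $T^{-1/2}$ of $K$. By (2), under (M) no adaptive policy achieves logarithmic regret with a better exponent on a set of positive Lebesgue measure.

*Remark 4.4:* The bound of [1] is stated at every parameter, whereas an exceptional set is unavoidable for unrestricted policies. Its constant is expressed through a closed loop Gramian, and we do not claim that it equals $\Lambda_d^0$ in general. The next theorem shows that our constant cannot be raised.

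### B. Attaining the Bound

*Theorem 4.5:* Let $\theta_0$ be regular, $s\in(0,d]$, $\gamma\ge0$ and $\varepsilon>0$. There are a policy, linear in the state, and a compact set $E$ within distance $\varepsilon$ of $\theta_0$, such that $\mathcal H^s(E)>0$ and

$$\limsup_{T\to\infty}\ \sup_{\theta\in E}\frac{R_T^\gamma(\theta)}{\ln T}\le\Lambda_s^\gamma(\theta_0)+\varepsilon .$$

For $s=d$, the set $E$ may be taken to be a neighborhood of $\theta_0$. Condition (M) is not required.

*Proof:* We may assume that $\Lambda_s^\gamma(\theta_0)<\infty$. We choose a small $\eta$ and then a small $\delta$. Constants in $O(\cdot)$ depend on neither, while $C$ may depend on $\eta$. The symbol $o_\delta(1)$ tends to zero with $\delta$ for fixed $\eta$. All estimates are uniform in $\theta\in E$ and in the horizon.

*Step 1: the set.* Since $\partial_vF=D_v+B\partial_vK$, the kernel of $H+\bar I$ is that of the derivative of $(K,F)$. Let $d_0$ be its dimension near $\theta_0$. The constant rank theorem gives $C^1$ coordinates, with $\theta_0=0$, in which $(K,F)$ does not depend on the first $d_0$ coordinates. A linear change of the others makes $H(0)=\operatorname{diag}(\alpha_i)$ and $\bar I(0)=\operatorname{diag}(\iota_i)$, with $\iota_i\in\{0,1\}$ and $\alpha_i/\iota_i=\lambda_i:=\lambda_i(\theta_0)$.

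Let $k=\lceil s\rceil$, $\sigma=\sigma_k$ and $n_r=r^2+\lceil\sigma(2r+1)\rceil$. Call a binary position *free* if it lies in $(r^2,n_r]$ for some integer $r\ge0$. Let $\mathcal C\subset[0,1]$ consist of the numbers with a binary expansion supported on free positions. Put

$$E=[0,\delta]^{k-1}\times\delta\mathcal C\times\{0\}^{d-k}.$$

Equip $E$ with the product law $\mathfrak m$ that is uniform on the intervals and has independent fair digits on $\mathcal C$.

The number of free positions up to $i$ lies between $\sigma i$ and $\sigma i+o(i)$. Balls of radius $\rho$ thus have $\mathfrak m$-mass at most a constant times $\rho^s$. The mass distribution principle [21] then gives $\mathcal H^s(E)>0$. Also, for $i\le k$ and $\theta\in E$, the $i$-th marginal of $\mathfrak m$ gives mass at least $\rho^{\sigma_i+o(1)}$ to $[\theta_i-\rho,\theta_i+\rho]$.

If $s=d$ then $\mathcal C=[0,1]$, and we may use $[-\delta,\delta]$ for every factor. If $k\le d_0$, the gain $K(0)$ is optimal throughout $E$. So assume $k>d_0$.

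*Step 2: the policy.* Call a coordinate $i\in(d_0,k]$ *estimated* if $\iota_i=1$, and *guessed* otherwise. Guessed coordinates have $\lambda_i=\infty$, so they occur only if $\gamma>0$. Call block $j$ *quiet* if, for some $r\ge1$,

$$n_r+\sqrt r\le\tfrac12\log_2t_j\le(r+1)^2-\sqrt r .$$

Quiet indices have density $1-\sigma$, and the indices at which quietness changes have density zero. In a quiet block, any two points of $\delta\mathcal C$ are at distance

$$\text{at most }\ \delta2^{-\sqrt r}t_j^{-1/2}\qquad\text{or at least }\ \delta2^{\sqrt r-1}t_j^{-1/2}.\tag{11}$$

Let $S_j$ be diagonal, with entries $\lambda_i$ at estimated coordinates and zero elsewhere. In quiet blocks, set its $k$-th entry to zero.

Define $\Phi(x)\in\mathbb R^{n\times d}$ by $\Phi(x)v=D_vx$, evaluated at $\theta=0$. Let $\bar\Phi$ be $\Phi$ times a compactly supported Lipschitz cutoff. Choose the cutoff so that $\bar\Phi$ is within $\eta$ of $\Phi$ in $L^2$ of the stationary optimal state law at $0$.

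Let $\phi$ be a smooth bounded function with bounded derivatives such that $\mathbf E\phi(w_0)=0$ and $\|\phi-\varsigma\|_{L^2(f)}\le\eta$. Integration by parts gives $\mathbf ED\phi=\mathbf E\phi\varsigma^\top$. Both $\mathbf ED\phi$ and $\mathbf E\phi\phi^\top$ therefore equal $J+O(\eta)$.

Let $\Pi$ be the projection onto the box $\{0\}^{d_0}\times[0,\delta]^{k-d_0}\times\{0\}^{d-k}$. Let $\vartheta_0$ be the projection of a draw from $\mathfrak m$, and update it by

$$\vartheta_{j+1}=\Pi\Big(\vartheta_j+\frac{(\mathrm{Id}+\gamma S_j)^{-1}}{t_{j+1}}\sum_{t\in\mathcal B_j}\bar\Phi(x_t)^\top\phi\big(x_{t+1}-A(\vartheta_j)x_t-B(\vartheta_j)u_t\big)\Big).\tag{12}$$

Guessed coordinates never move, because their columns of $\Phi$ vanish. In block $j$ apply $u_t=K(\hat\vartheta_j)x_t$. Here $\hat\vartheta_j=\vartheta_j$, except that in quiet blocks the $k$-th coordinate is rounded to a nearest point of $\delta\mathcal C$.

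*Step 3: a change of measure.* Fix $\theta\in E$ and $T=t_l$. Put $\theta^*=\Pi\theta$, $e_j=\vartheta_j-\theta^*$ and $\hat e_j=\hat\vartheta_j-\theta^*$. Then $|\hat e_j|\le2|e_j|=O(\delta)$.

Define a law $\mathbf P'$ by two modifications of $\mathbf P_\theta$. First, condition each guessed coordinate of $\vartheta_0$ to lie within $T^{-1/2}$ of its true value. Second, for $t\in\mathcal B_j$, give $w_{t+1}$ the conditional density

$$f(w)\big(1-\gamma\,\phi(w)^\top\bar\Phi(x_t)S_je_j\big).$$

This is a density, and it equals $(1+o_\delta(1))f$. For $\gamma>0$, Jensen's inequality gives

$$R_T^\gamma\le\mathbf E'L_T+\frac2\gamma\,\mathrm{KL}(\mathbf P'\,\|\,\mathbf P_\theta),\tag{13}$$

with the divergence taken up to time $T$. For $\gamma=0$ we have $\mathbf P'=\mathbf P_\theta$, and the last term is omitted.

*Step 4: averaging within a block.* For small $\delta$, all closed loops contract in one fixed norm, by a factor $\varrho<1$. Hence $\sup_t\mathbf E'|x_t|^2=O(1)$.

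Maximal coupling at each step produces i.i.d. variables $w_t'$ with density $f$ whose conditional mean square distance from $w_t$ is $o_\delta(1)$. On $\mathcal B_j$, let $\bar x_{t+1}=F(0)\bar x_t+w_{t+1}'$ with $\bar x_{t_j}=0$. Conditionally on the past at time $t_j$,

$$\|x_t-\bar x_t\|_{L^2}\le O(1)\varrho^{t-t_j}|x_{t_j}|+o_\delta(1).\tag{14}$$

Consider the bounded Lipschitz functions

$$\Psi_1=\bar\Phi^\top\mathbf E[D\phi]\,\Phi,\qquad\Psi_2=\bar\Phi^\top\mathbf E[\phi\phi^\top]\,\bar\Phi .$$

Their stationary means are $\bar I(0)+O(\eta)$. When $|x_{t_j}|\le t_j^2$, the transient in (14) lasts $O(\ln t_j)$ steps. For large $j$, the ergodic theorem and boundedness then show that the block averages of $\Psi_1(x_t)$ and $\Psi_2(x_t)$ equal $\bar I(0)+O(\eta)$ in conditional $L^4$. The event $|x_{t_j}|>t_j^2$ has probability $O(t_j^{-4})$.

*Step 5: the estimation error.* The parameters $\theta$ and $\theta^*$ share $K$ and $F$. Their one-step predictions therefore differ by $(B(\theta)-B(\theta^*))(u_t-K(\theta)x_t)$, which is $O(\delta)|e_j||x_t|$. Linearizing between $\theta^*$ and $\vartheta_j$, we find that the argument of $\phi$ in (12) is

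$$w_{t+1}-\Phi(x_t)e_j+o_\delta(1)|e_j||x_t|.$$

Under $\mathbf P'$, the summand in (12) thus has conditional mean

$$-\Psi_1(x_t)e_j-\gamma\Psi_2(x_t)S_je_j+o_\delta(1)|e_j|$$

and conditional covariance $\Psi_2(x_t)+o_\delta(1)$.

Let $i$ be an estimated coordinate and put $g_{j,i}=(1+\gamma S_{j,ii})^{-1}$. Projection does not increase any coordinate of the error, so

$$t_{j+1}|e_{j+1,i}|\le\big|t_je_{j,i}+g_{j,i}M_{j,i}\big|+|\epsilon_{j,i}|.$$

Here $M_{j,i}$ is a sum of bounded martingale differences over $\mathcal B_j$, and $\epsilon_{j,i}$ is the error in the averaged drift. For large $j$ and $q\in\{2,4\}$, Step 4 and Burkholder's inequality give

$$\|M_{j,i}\|_2^2\le(1+O(\eta))\Delta_j,\qquad\|M_{j,i}\|_4^2\le C\Delta_j,\qquad\|\epsilon_{j,i}\|_q\le O(\eta)\Delta_j\|e_j\|_q+C,$$

with norms taken under $\mathbf P'$.

If $\mathbf E'[M\mid Y]=0$, expanding the powers gives $\|Y+M\|_2^2=\|Y\|_2^2+\|M\|_2^2$ and $\|Y+M\|_4^2\le\|Y\|_4^2+4\|M\|_4^2$. Put $v_{j,i}=t_j\|e_{j,i}\|_q^2$, and let $V_j$ be its maximum over estimated coordinates. Guessed coordinates have $v_{j,i}\le1$. For large $j<l$ we obtain

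$$(1+\eta)v_{j+1,i}\le v_{j,i}+\eta c_{j,i}+O(\eta^2)(1+V_j+c_{j,i}),\tag{15}$$

where $c_{j,i}=g_{j,i}^2$ if $q=2$ and $c_{j,i}=C$ if $q=4$.

For small $\eta$ this recursion contracts. With $q=2$ it first gives $V_j=O(1)$ for large $j$. Inserting this back into (15) gives

$$t_j\mathbf E'e_{j,i}^2\le g_{j,i}^2+O(\eta),\tag{16}$$

except within boundedly many blocks after the start or a change of quietness. These exceptions have density zero.

With $q=4$, (15) shows that $t_j^2\mathbf E'|e_j|^4$ is bounded. Together with (11) and $|\hat e_j|\le2|e_j|$, this gives $t_j\mathbf E'\hat e_{j,k}^2\to0$ along quiet blocks.

*Step 6: summation.* By (14) and linearization of $K$, block $j$ contributes to $\mathbf E'L_T$ at most

$$\Delta_j\,\mathbf E'\Big[\sum_i\alpha_i\hat e_{j,i}^2+O(\eta)|e_j|^2\Big]+o_\delta(1).$$

The last term comes from the transient, since $\mathbf E'[|e_j|^2|x_{t_j}|^2]=O(\delta^2)$. Guessed coordinates contribute $O(1)$ in total to the sum over $i$ and $j$.

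By the chain rule, Step 4 and $(1+a)\ln(1+a)=a+a^2/2+O(|a|^3)$, a late block contributes to the divergence at most

$$\frac{\gamma^2}2\Delta_j\,\mathbf E'\big[|S_je_j|^2+O(\eta)|e_j|^2\big]+Ct_j^{-3}.$$

By Step 1, conditioning a guessed coordinate adds at most $(\sigma_i/2+o(1))\ln T$ to the divergence.

There are $O(\ln T/\eta)$ blocks, so we take $\delta$ small enough that the terms $o_\delta(1)$ are at most $\eta^2$. Substituting (16) in (13) yields, for large $T$,

$$R_T^\gamma\le\sum_{1\le j<l}\frac{\Delta_j}{t_j}\sum_{i\text{ estimated}}\frac{S_{j,ii}}{1+\gamma S_{j,ii}}+\sum_{i\text{ guessed}}\frac{\sigma_i}\gamma\ln T+O(\eta)\ln T .$$

Finally, $\sum_j\Delta_j/t_j=(1+O(\eta))\ln T$, and the blocks that are not quiet have density $\sigma_k$. The right side is therefore $(\Lambda_s^\gamma(\theta_0)+O(\eta))\ln T$. Monotonicity extends the bound to all horizons. ■

*Remark 4.6:* Take $s=d$ and $\gamma=0$. At a regular parameter, uniformly logarithmic regret on some neighborhood is possible exactly when $\ker\bar I\subset\ker H$. This is the controller identifiability condition of [8], [10]. As the neighborhood shrinks, the best constant tends to $\operatorname{tr}(H\bar I^\dagger)$, also when $\bar I$ is singular. This answers the attainability question of [1] locally at every regular parameter.

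### C. The Probability of Small Regret

*Corollary 4.7:* Assume (M), and let $s\in(0,d]$.

(i) For every policy and $\mathcal H^s$-almost every $\theta$, the bound (2) holds for all $c\ge0$.

(ii) Let $\theta_0$ be regular and $c,\varepsilon>0$. There are a policy and a set of positive $\mathcal H^s$-measure, within $\varepsilon$ of $\theta_0$, at each point of which

$$\mathbf P_\theta(L_T\le c\ln T)\ge T^{-\mathcal E_s(c,\theta_0)-\varepsilon}\quad\text{for all large }T.$$

*Proof:* Part (i) follows from Theorem 4.1(ii) and Markov's inequality.

For (ii), let $\chi(\gamma)=\gamma\Lambda_s^\gamma(\theta_0)$. This function is smooth, concave and bounded on $(0,\infty)$. As $\gamma$ decreases to $\inf\{\gamma>0:\chi'(\gamma)<c\}$, we have $\gamma(c-\chi'(\gamma))\to0$. We can thus choose $\gamma>0$ and $c_-$ with

$$c_-<\chi'(\gamma)<c,\qquad\chi(\gamma)-\gamma c_-<2\mathcal E_s(c,\theta_0)+\varepsilon .$$

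Choose $h\in(0,\gamma)$ and $\tau\in(0,\varepsilon)$ so that both $\chi(\gamma-h)+hc$ and $\chi(\gamma+h)-hc_-$ exceed $\chi(\gamma)+3\tau$.

Apply Theorem 4.5 with a small enough tolerance. By Theorem 4.1(ii) and lower semicontinuity, $\mathcal H^s$-almost every $\theta\in E$ satisfies, for large $T$,

$$\mathbf Ee^{-\gamma L_T/2}\ge T^{-(\chi(\gamma)+\tau)/2},\qquad\mathbf Ee^{-(\gamma\pm h)L_T/2}\le T^{-(\chi(\gamma\pm h)-\tau)/2}.$$

The event $L_T>c\ln T$ contributes at most $T^{-hc/2}\mathbf Ee^{-(\gamma-h)L_T/2}$ to the first expectation. The event $L_T<c_-\ln T$ contributes at most $T^{hc_-/2}\mathbf Ee^{-(\gamma+h)L_T/2}$. Both are at most $T^{-(\chi(\gamma)+2\tau)/2}$. Hence, for large $T$,

$$T^{-\gamma c_-/2}\,\mathbf P_\theta(L_T\le c\ln T)\ge\tfrac12T^{-(\chi(\gamma)+\tau)/2},$$

which proves the claim. ■

## V. Discussion

A logarithmic lower bound that is specific to the system needs neither unbiasedness nor any other restriction on the policy. The eigenvalues of $H$ relative to $\bar I$ determine what bias can achieve. Each dimension of systems given up saves at most one eigenvalue, starting from the largest. Weighting favorable runs by $e^{-\gamma L_T/2}$ replaces each remaining $\lambda_i$ by $\lambda_i/(1+\gamma\lambda_i)$.

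Three limitations remain. The matching policies are local, since they use $\theta_0$ and the noise density, and we prove attainability only at regular parameters. The tail bound uses (M), and we do not know the correct exponent without it. Finally, when $\Lambda_s^0=\infty$, Theorem 4.1 shows that regret outgrows $\ln T$ but does not identify its rate.
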